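# The Critical Threshold for Distributed Learning With Sparsified Gradient Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gradient descent with sparsification and error correction (GD-SEC), a worker withholds a component of its update unless it exceeds a multiple of the last change of that coordinate. With step size $\alpha$ and threshold $\xi$, the existing theory requires $\alpha\xi<1/2$, yet the method has been run successfully with $\alpha\xi>100$. We determine how large the threshold can be in terms of the averaging rate $\beta$ of the state variables. Up to absolute constants, the critical value of $\alpha\xi$ is $1/\beta$ for convex quadratics, $1/(\beta+\alpha L)$ for $L$-smooth nonconvex functions, and the geometric mean of the two for $L$-smooth convex functions. These are cases of one formula, which we prove by convergence guarantees and matching divergent instances. For the original rule, the guarantees need a condition on the step size, the averaging rate and the heterogeneity of the workers. A one-line change of the rule removes this condition and allows $\alpha=1/L$. For quadratics we also identify the limiting constant, $\alpha\beta\xi=1$, and show that the gain disappears without error correction.

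## I. Introduction

Learning over a bandwidth-limited network is commonly posed as
$$\min_{\theta\in\mathbb R^d} f(\theta),\qquad f=\sum_{m=1}^M f_m, \tag{1}$$
where worker $m$ holds $f_m$ and a server holds $\theta$. Chen, Blum, Takáč and Sadler [1] proposed GD-SEC to reduce the uplink traffic of gradient descent (GD) on (1). It combines a componentwise threshold $\xi$, an error accumulator, and a state variable that averages past messages at rate $\beta$.

Their analysis and their experiments concern different regimes. Adding the last two conditions of [1, Lemma 1] shows that the guarantees require $\alpha\xi<1/2$, whatever the value of $\beta$. The reported savings of over 99% use $\alpha\xi\approx103$ and $\alpha\xi=125$. The authors also observed that error correction and a small $\beta$ permit larger thresholds, which their bounds do not reflect. We therefore ask: *what is the largest safe threshold, and what determines it?*

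### A. Related Work

Thresholds proportional to recent steps come from lazily aggregated gradients (LAG) [2], whose analysis was sharpened in the 3PC framework [3]. As in [1], these guarantees need the product of the step size and the threshold to be bounded by a constant. Error accumulation has been combined with self-triggered uploads [4] and with fixed thresholds [5], with sublinear guarantees.

The state variable is related to the learned shift of DIANA [6]. EControl [7] couples a shift with error feedback, and [8] gives tight rates for error feedback and EF21. Both [7] and [8] assume contractive compressors. The GD-SEC sparsifier is not contractive, since it can suppress a whole nonzero vector. We know of no earlier result that allows $\alpha\xi\to\infty$ at a fixed step size, or that locates the onset of divergence for GD-SEC.

We borrow several tools. Virtual iterates are standard for error feedback [9], and weighted small-gain arguments appear in [10]. Measuring the distance of an objective from a quadratic follows [11]. For $A=0$, our Lyapunov function is a discrete mechanical energy for an inertial system with implicit Hessian damping [12]. Our main counterexample uses smooth interpolation [13] of a prescribed trajectory, as [14] does for the heavy-ball method. That method also behaves differently on quadratics and on general convex functions [15].

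### B. Contributions, Notation and Paper Organization

Suppose $f$ is a convex quadratic plus a function with curvature in $[-\rho,D]$. We show that the critical threshold satisfies
$$\alpha\xi^*\asymp\frac1{\sqrt{(\beta+\alpha\rho)(\beta+\alpha D)}}. \tag{2}$$
This holds for the original rule under condition (8) below, and for an averaged rule whenever $\alpha\le1/L$. Below a constant fraction of this threshold, we obtain the orders of convergence of GD for nonconvex, convex and strongly convex objectives.

We write $[x]_i$ for a component and $\|x\|$ for the Euclidean norm. The symbols $c,C,\lesssim,\asymp$ involve absolute constants only. A function $\psi$ has *curvature in* $[a,b]$ if $\psi-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-\psi$ are convex.

Section II describes the algorithm and Section III states the results. Section IV compares them with the experiments of [1], and Section V concludes. All proofs are in the appendices.

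## II. Algorithm Description

### A. The Original Rule

Fix $\alpha>0$, $\beta\in(0,1]$ and $\xi_1,\dots,\xi_d>0$, and put $\xi=\max_i\xi_i$. The vectors $\theta^0,\theta^1,h_m^1$ are arbitrary, and $e_m^1=0$. At iteration $k$, worker $m$ forms
$$\Delta_m^k=u_m^k+e_m^k,\qquad u_m^k=\nabla f_m(\theta^k)-h_m^k .$$
Its message $\hat\Delta_m^k$ equals $\Delta_m^k$, except that component $i$ is set to zero if
$$|[\Delta_m^k]_i|\le\frac{\xi_i}M\,|[\theta^k-\theta^{k-1}]_i|. \tag{O}$$
Let $h^k,e^k,\hat\Delta^k$ denote sums over the workers. The updates are
$$e_m^{k+1}=\Delta_m^k-\hat\Delta_m^k,\quad h_m^{k+1}=h_m^k+\beta\hat\Delta_m^k,\quad\theta^{k+1}=\theta^k-\alpha(h^k+\hat\Delta^k).$$
With $z^k=\theta^k-\alpha e^k$, they imply
$$z^{k+1}=z^k-\alpha\nabla f(\theta^k), \tag{3}$$
$$\alpha h^{k+1}=(1-\beta)\alpha h^k+\beta(\theta^k-\theta^{k+1}). \tag{4}$$

### B. An Averaged Rule

By (4), $\alpha h^k$ is a moving average of the steps, which workers who know $h^1$ can compute from the broadcasts. We also study the rule that suppresses a component if
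$$|[\Delta_m^k]_i|\le\frac{\xi_i}M\,|[\alpha h^k]_i|. \tag{A}$$
The thresholds in (O) and (A) agree whenever nobody transmitted component $i$ at the previous iteration.

## III. Convergence Analysis

Throughout, $\alpha L\le1$.

**Assumption 1.** The $f_m$ are differentiable, and $f$ is $L$-smooth with $f^*=\inf f>-\infty$. Moreover, $f(\theta)=\frac12\theta^\top A\theta+\psi(\theta)$, where $0\preceq A\preceq LI$, $\psi$ has curvature in $[-\rho,D]$, and $0\le\rho\le D\le L$.

Convex quadratics have $\rho=D=0$. Smooth convex functions have $\rho=0$ and $D=L$. General smooth functions have $\rho=D=L$. As in [1], the local functions need not be convex.

**Assumption 2** (needed only for (O)). Each map $d_m=\nabla f_m-\nabla f/M$ is $\sigma_m$-Lipschitz, and $\sum_m\sigma_m\le\sigma$.

If each $f_m$ is $L_m$-smooth, this holds with $\sigma=2\sum_mL_m$. The local gradients at the optimum may differ arbitrarily.

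The **critical threshold** $\xi^*$ is the supremum of all $\bar\xi$ such that $\nabla f(\theta^k)\to0$ whenever $\xi\le\bar\xi$. This must hold in every dimension, for every instance satisfying the assumptions, and for every initialization. Define
$$\omega=\sqrt{(\beta+\alpha\rho)(\beta+\alpha D)},\qquad\chi=M\Big(\beta+\alpha L+\frac{\alpha\sigma\omega}\beta\Big). \tag{5}$$

Multiplying $f_m,h_m,e_m,\xi_i$ by $\alpha$ turns any run into a run with unit step. *The lemmas and appendices use this normalization, so there $\alpha=1$ and $L\le1$.*

We split $z$ as $y+s$ and use the Lyapunov function
$$\mathbb L(y,s)=f(y)-f^*+\tfrac12s^\top\Gamma s,\qquad\Gamma=\gamma(I+A/K)^{-1}, \tag{6}$$
where $\gamma=\beta+8\rho$ and $K=\beta+8D$.

**Lemma 1.** *Under Assumption 1, take any $y,s,e$ and put*
$$s^+=(I+\Gamma)^{-1}\big(s-\nabla f(y+s+e)\big),\qquad y^+=y+\Gamma s^+.$$
*Then*
$$\mathbb L(y^+,s^+)\le\mathbb L(y,s)-\tfrac{\gamma^2}4\|s^+\|^2+2\gamma K\|e\|^2 .$$

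The error enters with weight $\gamma K\le64\omega^2$, which can be far smaller than $L^2$.

Rule (O) poses a further difficulty, because a transmission can make the next threshold very large. The next lemma shows that the accumulated errors cannot exploit this. Fix a horizon $T$ and nondecreasing weights with $q_1=1$ and $q_{k+1}^2\le q_k^2/(1-\beta/32)$. For a sequence $x$, let $\|x\|_q^2=\sum_{k=1}^Tq_k^2\|x^k\|^2$. Put
$$[E^k]_i=\max_m|[e_m^k]_i|,\qquad\mathcal E=M\|E\|_q,$$
so that $\|e\|_q\le\sum_m\|e_m\|_q\le\mathcal E$.

**Lemma 2.** *Under (A), $\mathcal E\le2\xi\|h\|_q$. Under (O), if $M\beta\le1$, then*
$$\mathcal E\le2\Big(\xi\|h\|_q+4M\sum_m\|u_m\|_q\Big). \tag{7}$$
*If $q_k\equiv1$, both leading factors $2$ can be replaced by $1$.*

Lemmas 1 and 2 are proved in Appendices A and B. To state the rates, let
$$\mathcal I=f(\theta^1)-f^*+\frac\alpha\beta\Big(\sum_m\|h_m^1-d_m(\theta^1)\|\Big)^2,\qquad\Lambda=\Big(1+\frac{\alpha L}\omega\Big)^2 .$$

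**Theorem 1 (convergence).** *There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold and $\alpha\xi\le c/\omega$. Use either (A), or (O) with Assumption 2 and*
$$\chi\le c. \tag{8}$$

*(a) We have $\sum_{k\ge1}\|\nabla f(\theta^k)\|^2\le C\Lambda\mathcal I/\alpha$. Hence $\min_{j\le k}\|\nabla f(\theta^j)\|^2=O(1/k)$.*

*(b) If $f$ is convex and has a minimizer, then $f(\theta^k)-f^*=O(1/k)$.*

*(c) If $f$ is $\mu$-strongly convex, then*
$$f(\theta^k)-f^*\le\frac{C\Lambda\mathcal I}{\alpha\mu}\Big(1-\frac{\min\{\alpha\mu,\beta\}}{32}\Big)^{k-1}.$$

The proof is in Appendix C. As an example, let $\kappa=L/\mu$ and use (A) with $\alpha=1/L$ and $\beta=1/\kappa$. The rate $1-\Omega(1/\kappa)$ of GD then survives for $\alpha\xi$ of order $\sqrt\kappa$. For quadratics it survives for $\alpha\xi$ of order $\kappa$.

**Theorem 2 (divergence).** *For all $M$, $\beta$, $\alpha\le1/L$ and $0\le\rho\le D\le L$, there are a coercive $f$ satisfying Assumption 1, an initialization, and a common threshold $\xi_i=\xi\le C/(\alpha\omega)$ such that $\nabla f(\theta^k)$ is unbounded under both (O) and (A). The workers are identical, and $f$ is strongly convex if $\rho=0$.*

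The proof is in Appendix D. In the main construction, each transmission multiplies each component of $h$ by about $1\pm\alpha\beta\xi$. The resulting jumps bounce the iterate between the walls of a widening valley. Each bounce pushes it outward, which enlarges $h$ and therefore the next jump.

Theorems 1 and 2 together prove (2). The three standard cases are as follows.

| Objective | Order of $\alpha\xi^*$ |
|---|---|
| Convex quadratic | $1/\beta$ |
| Smooth convex | $1/\sqrt{\beta(\beta+\alpha L)}$ |
| Smooth nonconvex | $1/(\beta+\alpha L)$ |

For quadratics we can identify the constant and the role of error correction.

**Theorem 3 (quadratic objectives).** *Let $\rho=D=0$.*

*(a) Under either rule, $\alpha\beta\xi^*\le2+\beta$. Under (A), $\alpha\beta\xi^*\ge(1-\beta/2)(1-\alpha L/2)$. Under (O), $\alpha\beta\xi^*\ge1-C\chi$.*

*For the remaining parts, use (O) with $M\ge3$ and $\sigma>0$.*

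*(b) We have $\limsup_{\beta\to0}\alpha\beta\xi^*\le M/(M-2)$.*

*(c) Without error correction, that is, with $e_m^k\equiv0$, we have $\limsup_{\beta\to0}\alpha\xi^*\le M/(M-1)$.*

*(d) With error correction, if $24/M\le\alpha\sigma\le1$ and $\beta\le\alpha\sigma/8$, then $\alpha\xi^*\le12/(\alpha\sigma)$.*

The proof is in Appendix E. By (a) and (b), the limit points of $\alpha\beta\xi^*$ as $\beta\to0$ tend to $1$ when $M\to\infty$ and $M\alpha(L+\sigma)\to0$. By (c), error correction is responsible for the whole factor $1/\beta$. By (d), the requirement $M\alpha\sigma\lesssim1$ contained in (8) is necessary for (O), although (A) does not need it.

## IV. Comparison With Reported Numerical Results

We report no new experiments. The table converts settings from [1], all with $M=5$ and $\beta=0.01$, into our variables.

| Experiment | $\alpha$ | $\xi/M$ | $\alpha\xi$ | $\alpha\beta\xi$ |
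|---|---|---|---|---|
| Linear regression, MNIST | 0.0258 | 800 | 103 | 1.03 |
| Linear regression, COLON-CANCER | 0.0031 | 2000 | 31 | 0.31 |
| Logistic regression, synthetic | 0.0078 | 80 | 3.1 | 0.03 |
| Nonlinear least squares, W2A | 0.005 | 5000 | 125 | 1.25 |
| Lasso, DNA | 0.001 | 2000 | 10 | 0.10 |
| Lasso, DNA, no error correction | 0.001 | 250 | 1.25 | 0.01 |

The two quadratic problems use $\alpha\beta\xi$ of order one, and the run without error correction uses $\alpha\xi$ of order one. Both scales agree with Theorem 3. Our theorems do not certify these particular runs, since the quadratic ones use $\alpha=1/L$ and so violate (8). A given dataset may also tolerate more than the worst case.

## V. Conclusions

The critical threshold of GD-SEC is governed by the averaging rate, the negative curvature of the objective, and its distance from a quadratic. Formula (2) is tight up to constants for the averaged rule, and for the original rule under (8). Outside (8), the critical threshold of the original rule remains open. Our results concern convergence and do not bound the number of transmitted bits.

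## Appendix A: Proof of Lemma 1

Let $g=\nabla f(y+s+e)$. There is a symmetric matrix $B$ such that $S=A+B$ satisfies
$$g-\nabla f(y)=S(s+e),\qquad-\rho I\preceq B\preceq DI,\qquad-\rho I\preceq S\preceq I.$$
To obtain it, mollify $\psi$, average its Hessian along the segment, and take a subsequential limit.

Put $x=\Gamma s^+/\gamma$. Then $s^+=x+Ax/K$ and $s^+-s=-\gamma x-g$. Smoothness and expansion of the quadratic term give
$$\mathbb L(y^+,s^+)-\mathbb L(y,s)\le-\tfrac{\gamma^2}2\|x\|^2-\gamma\langle Sx,s+e\rangle-\tfrac12(s^+-s)^\top\Gamma(s^+-s).$$
By Young's inequality and $A\preceq I$,
$$\gamma\langle Sx,s^+-s\rangle-\tfrac12(s^+-s)^\top\Gamma(s^+-s)\le\tfrac\gamma2(1+1/K)\|Sx\|^2 .$$
The change of $\mathbb L$ is therefore at most $-\frac{\gamma^2}2\|x\|^2-\gamma Q$, where
$$Q=\big[\langle Sx,x\rangle-\tfrac12\|Sx\|^2\big]+\tfrac1K\big[\langle Sx,Ax\rangle-\tfrac12\|Sx\|^2\big]+\langle Sx,e\rangle .$$

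The first bracket is at least $\frac12\langle Sx,x\rangle-\rho\|x\|^2$, because the spectrum of $S$ lies in $[-\rho,1]$. The second bracket equals $\frac12(\|Ax\|^2-\|Bx\|^2)$. The last term is at least $-\frac1{4K}(\|Ax\|^2+\|Bx\|^2)-2K\|e\|^2$.

Since $t/2-3t^2/(4K)\ge-\rho$ on $[-\rho,D]$, the terms involving $B$ total at least $-\rho\|x\|^2$. Thus
$$Q\ge\tfrac12\langle Ax,x\rangle+\tfrac1{4K}\|Ax\|^2-2\rho\|x\|^2-2K\|e\|^2 .$$
As $8\rho\le\gamma\le K$, the change of $\mathbb L$ is at most $-\frac{\gamma^2}4\|x+Ax/K\|^2+2\gamma K\|e\|^2$. ∎

## Appendix B: Proof of Lemma 2

Fix a coordinate and omit its index. Write $E_k=\max_m|e_m^k|$ and $r=\xi/M$. All workers share one threshold, and $E_{k+1}$ is at most the threshold of iteration $k$. This proves the claim for (A).

For (O), put
$$U_k=\sum_m|u_m^k|,\qquad X_k=\sum_m|\hat\Delta_m^k|,\qquad\Phi_k=\sum_m(e_m^k)^2.$$
A silent worker satisfies $(e_m^{k+1})^2-(e_m^k)^2\le(E_k+E_{k+1})|u_m^k|$. A transmitting worker has $e_m^{k+1}=0$ and $E_{k+1}<|\hat\Delta_m^k|\le|e_m^k|+|u_m^k|$, so
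$$E_{k+1}|\hat\Delta_m^k|\le E_{k+1}|e_m^k|+E_{k+1}|u_m^k|\le(e_m^k)^2+(E_k+E_{k+1})|u_m^k|.$$
Summing over the workers gives
$$E_{k+1}X_k\le\Phi_k-\Phi_{k+1}+(E_k+E_{k+1})U_k. \tag{9}$$

If $X_k=0$, the step is $-h^k$, so $E_{k+2}\le r|h^k|$. If $X_k>0$, then $E_{k+1}<X_k$. Also, $E_{k+2}\le E_{k+1}+U_{k+1}$ implies $E_{k+2}^2\le E_{k+1}^2+2E_{k+2}U_{k+1}$. In both cases,
$$E_{k+2}^2\le r|h^k|E_{k+2}+E_{k+1}X_k+2E_{k+2}U_{k+1}. \tag{10}$$
Initially, $E_1=\Phi_1=0$ and $E_2^2\le2E_2U_1$.

Insert (9) into (10), multiply by $q_{k+2}^2$, and sum over $k\le T-2$. Let $\bar q=\sup_kq_{k+1}/q_k$. Summation by parts, $\Phi_k\le ME_k^2$ and Cauchy–Schwarz give
$$\|E\|_q^2\le\bar q^4\big(r\|h\|_q+4\|U\|_q\big)\|E\|_q+\bar q^2(\bar q^2-1)M\|E\|_q^2 .$$
Here $\bar q^4\le(32/31)^2$, and the last coefficient is at most $1/30$. So $\|E\|_q\le2(r\|h\|_q+4\|U\|_q)$, with factor $1$ when $\bar q=1$. Minkowski's inequality over the coordinates and workers yields (7). ∎

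## Appendix C: Proof of Theorem 1

Set $q_{k+1}^2=q_k^2/(1-\nu_k)$, with $\nu_k\in[0,\beta/32]$ chosen as follows.

- In case (a), $\nu_k=0$.
- In case (b), $q_k=(k+k_0)/(1+k_0)$ with $k_0=64/\beta$, so $\nu_k\le2/(k+k_0)$.
- In case (c), $\nu_k=\min\{\mu,\beta\}/32$.

**Step 1: descent.** Start from $y^1=\theta^1$ and $s^1=0$. Let $b^k=\nu_k(y^k-\theta^*)$ for a minimizer $\theta^*$, with $b^k=0$ in case (a). Obtain $(y^{k+1},s^{k+1})$ by applying the map of Lemma 1 to $(y^k-b^k,\,s^k+b^k,\,e^k)$. By (3), $y^k+s^k=z^k$ for all $k$.

Since $\Gamma\preceq\gamma I$ and $\beta\le\gamma\le9$,
$$\tfrac12(s+b)^\top\Gamma(s+b)\le\tfrac{1-\nu_k}2s^\top\Gamma s+\tfrac{\gamma^2}{16}\|s\|^2+13\|b\|^2 .$$
In cases (b) and (c), convexity gives $f(y^k-b^k)-f^*\le(1-\nu_k)(f(y^k)-f^*)$. In case (c), strong convexity improves this by $\frac{\mu(1-\nu_k)}{2\nu_k}\|b^k\|^2\ge15\|b^k\|^2$.

Let $R_k=14\nu_k^2(\|y^k-\theta^*\|^2+\|z^k-\theta^*\|^2)$ in case (b), and $R_k=0$ otherwise. With $\mathbb L^k=\mathbb L(y^k,s^k)$, Lemma 1 yields
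$$\mathbb L^{k+1}\le(1-\nu_k)\mathbb L^k+\tfrac{\gamma^2}{16}\|s^k\|^2-\tfrac{\gamma^2}4\|s^{k+1}\|^2-\|b^k\|^2+2\gamma K\|e^k\|^2+R_k .$$
Multiply by $q_{k+1}^2\le2q_k^2$ and sum. With $J^2=\mathcal I+\sum_{k\le T}q_k^2R_k$, we get
$$\sum_{k\le T}q_{k+1}^2\big(\gamma^2\|s^{k+1}\|^2+\|b^k\|^2\big)\lesssim J^2+\omega^2\mathcal E^2 .$$
Put $w^k=\theta^k-y^k=s^k+e^k$ and $v^k=y^{k+1}-y^k=\Gamma s^{k+1}-b^k$. Since $\beta\le\min\{\gamma,\omega\}$,
$$\beta\|w\|_q+\|v\|_q\lesssim J+\omega\mathcal E. \tag{11}$$

Next, (3) and smoothness give
$$f(z^{k+1})\le f(z^k)-\tfrac12\|\nabla f(z^k)\|^2+\tfrac{L^2}2\|e^k\|^2.$$
In each of the three cases, $\nu_k(f(z^k)-f^*)\le\frac14\|\nabla f(z^k)\|^2+R_k$. With $g^k=\nabla f(\theta^k)$, the same summation gives
$$q_{T+1}^2\big(f(z^{T+1})-f^*\big)+\|g\|_q^2\lesssim J^2+L^2\mathcal E^2. \tag{12}$$

**Step 2: the state variables.** If $p^{k+1}=(1-\beta)p^k+x^k$, then
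$$\|p\|_q\lesssim\|p^1\|/\sqrt\beta+\|x\|_q/\beta. \tag{13}$$
This follows from Young's convolution inequality, since $(1-\beta)q_{k+1}/q_k\le1-\beta/2$.

By (4), $p^k=h^k+\beta w^k$ obeys this recursion with $x^k=\beta^2w^k-\beta v^k$. Moreover, $p^1=h^1=\sum_m(h_m^1-d_m(\theta^1))$. Hence (11) and (13) give
$$\|h\|_q\lesssim J+\omega\mathcal E. \tag{14}$$

Under Assumption 2, let $p_m^k=h_m^k+\beta e_m^k-d_m(y^k)$. Because $h_m^{k+1}+\beta e_m^{k+1}=h_m^k+\beta\Delta_m^k$, this sequence obeys the recursion with
$$x^k=\beta^2e_m^k+\tfrac\beta Mg^k+\beta\big(d_m(\theta^k)-d_m(y^k)\big)+d_m(y^k)-d_m(y^{k+1}).$$
Also,
$$u_m^k=g^k/M+d_m(\theta^k)-d_m(y^k)+\beta e_m^k-p_m^k.$$
Using (11)–(13) and $\omega\le\beta+L$, we obtain
$$M\sum_m\|u_m\|_q\lesssim M\Big(J+(\beta+L)\mathcal E+\frac\sigma\beta(J+\omega\mathcal E)\Big)\le\chi\Big(\frac J\omega+\mathcal E\Big). \tag{15}$$
No restriction on $\xi$ has been used so far.

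**Step 3: closing the loop.** Lemma 2, (14) and (15) give
$$\mathcal E\lesssim(\xi\omega+\chi)(J/\omega+\mathcal E),$$
and $\chi$ is absent under (A). The horizon is finite, so $\mathcal E<\infty$. For small enough $c$, it follows that $\mathcal E\le J/\omega$. The right side of (12) is then at most $\Lambda J^2$.

In cases (a) and (c), $J^2=\mathcal I$. Letting $T\to\infty$ proves (a). Part (c) follows from $f(\theta^k)-f^*\le\|g^k\|^2/(2\mu)$.

For (b), cocoercivity and (3) give $\|z^{k+1}-\theta^*\|^2\le\|z^k-\theta^*\|^2+\|e^k\|^2$. Case (a) showed that $\sum_k\|e^k\|^2<\infty$, so $z^k$ is bounded. Then $y^k$ is bounded too, because $\Gamma\succ0$ and
$$y^{k+1}-\theta^*=(I+\Gamma)^{-1}\big[(1-\nu_k)(y^k-\theta^*)+\Gamma(z^{k+1}-\theta^*)\big].$$
As $q_k\nu_k$ is bounded, $J^2=O(T)$. Since $q_T$ grows linearly, both $f(z^T)-f^*$ and $\|e^T\|^2$ are $O(1/T)$. Finally, smoothness gives $f(\theta^T)-f^*\le2(f(z^T)-f^*)+\|e^T\|^2$. ∎

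## Appendix D: Proof of Theorem 2

Take $f_m=f/M$ and $h_m^1=h^1/M$. All workers then act alike, and their sums follow the recursion for one worker. We may therefore assume $M=1$.

### 1) A scalar instance

Choose an integer $n$ with $\xi=n-\frac12\in(2/\beta,\,2/\beta+1]$. Let $f=\mu\theta^2/2$, where $0<\mu\le L$ and $\mu n^2\le\min\{\frac14,\beta\xi-2\}$.

Suppose that $e=0$, $h\ne0$, $|\theta|\le|h|$, and the last step had length at least $|h|$. We can initialize this way. While the worker is silent, its $t$-th difference, for $t\le n$, is within $\mu n^2|h|\le|h|/4$ of $-th$. Under either rule it therefore first transmits at $t=n$. Its message $\Delta$ has sign opposite to $h$, and $|\Delta|>\xi|h|$. Afterwards,
$$|h^+|=\beta|\Delta|-|h|\ge(\beta\xi-1)|h|\ge(1+\mu n^2)|h|\ge|\theta^+|,$$
where the last inequality uses (3). The last step has length $|\Delta|-|h|\ge|h^+|$.

The hypotheses thus recur, and $|h|$ grows geometrically. The steps are unbounded, so the iterates and gradients are unbounded.

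Fix a small absolute constant $\delta>0$. If $D\le12\beta/\delta^8$, then $\omega\lesssim\beta$ and this instance proves the theorem. From now on, assume $D>12\beta/\delta^8$.

### 2) Interpolation

The following is a variant of the interpolation theorem of [13].

**Lemma 3.** *Let $0\le r\le1$. Suppose a nonempty family of triples $(x,g,G)$ satisfies $G\ge\|g\|^2/10$ and, for every ordered pair,*
$$G'-G-\langle g,x'-x\rangle+\tfrac r4\|x'-x\|^2\ge\tfrac1{10}\|g'-g\|^2. \tag{16}$$
*Then some $F\ge0$ with curvature in $[-r,10]$ has $F(x)=G$ and $\nabla F(x)=g$ for every triple.*

*Proof.* Add the auxiliary triples $(x,0,0)$ for all $x\in\mathbb R^d$. Then (16) still holds whenever the primed triple is original. For each triple, put $\hat G=G+\frac r2\|x\|^2$, $\hat g=g+rx$, and
$$\ell(y)=\hat G+\langle\hat g,y-x\rangle+\|\hat g\|^2/20.$$
For an original primed triple, let $y'=x'-\hat g'/10$. By (16) and $r^2/10\le r/4$,
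$$\ell'(y')-\ell(y')=\hat G'-\hat G-\langle\hat g,x'-x\rangle-\tfrac1{20}\|\hat g'-\hat g\|^2\ge0 .$$
Thus $H=\sup\ell$ is proper, closed and convex, with $H(y')=\ell'(y')$ and $\hat g'\in\partial H(y')$.

The Moreau envelope $\hat F(x)=\min_y\{H(y)+5\|y-x\|^2\}$ is convex and $10$-smooth. At $x'$ its minimizer is $y'$, so it has value $\hat G'$ and gradient $\hat g'$ there. The auxiliary triple at $x$ gives $\hat F(x)\ge\frac r2\|x\|^2$. Take $F=\hat F-\frac r2\|\cdot\|^2$. ∎

### 3) The trajectory

In the rest of this appendix, $O(\cdot)$ hides absolute constants that do not depend on $\delta$. Set
$$n=\lceil11/D\rceil,\quad b=n\beta,\quad r=\rho/D,\quad\varepsilon=\frac b{\delta\sqrt{b+r}},\quad\xi=\frac\varepsilon\beta\Big(1-\frac1{2n}\Big).$$
Then
$$b\le\delta^8,\qquad\varepsilon\le\delta^3,\qquad b\le2\delta\varepsilon,\qquad\varepsilon^3\le\delta b.$$
Also $\xi\le12/(\delta\sqrt{D(\beta+\rho)})\le17/(\delta\omega)$, as the theorem requires.

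For odd $p$, define $\lambda>0$ by $\lambda^p=(1+\varepsilon)(1-\varepsilon^2)^{(p-1)/2}$. Equivalently,
$$\log\lambda=\frac1{2p}\log\frac{1+\varepsilon}{1-\varepsilon}+\frac12\log(1-\varepsilon^2).$$
Take the largest odd $p$ with $\log\lambda\ge b$. Maximality gives $1/p=O(\varepsilon+b/\varepsilon)=O(\delta)$ and
$$\log\lambda-b=O(\varepsilon/p^2)=O(\varepsilon^3+b^2/\varepsilon)=O(\delta b).$$
Hence $b\le\lambda-1\le2b$. Choose $N\ge2$ with $\lambda^{-N}\le\delta$.

Define positive numbers $m_j$ and indicators $o_j$, for $j\in\mathbb Z$, by the following table.

| $j\bmod p$ | $m_{j+1}/m_j$ | $o_j$ |
|---|---|---|
| $0,2,\dots,p-3$ | $1$ | $0$ |
| $1,3,\dots,p-2$ | $1-\varepsilon^2$ | $1$ |
| $p-1$ | $1+\varepsilon$ | $0$ |

Normalize so that $m_j=\lambda^j(1+\pi_j)$, where $\pi$ is $p$-periodic with mean zero. Over one period, $\log(1+\pi_j)$ has a single positive increment, of size at most $\varepsilon$. So $\pi$ has total variation $O(\varepsilon)$ per period, and $|\pi_j|=O(\varepsilon)$.

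Index the coordinates by $(i,\tau)\in\{0,\dots,p-1\}\times\{\pm1\}^N$, and extend each $\tau$ periodically to $\mathbb Z$. All vectors below carry a suppressed factor $d^{-1/2}$, so inner products are averages over the coordinates. Define positive vectors
$$[\phi^j]_{i,\tau}=\lambda^{-i}m_{i+j}(1+\varepsilon\,o_{i+j}\tau_j).$$
In the three rows of the table, the ratio $[\phi^{j+1}]_{i,\tau}/[\phi^j]_{i,\tau}$ equals $1+\varepsilon\tau_{j+1}$, $1-\varepsilon\tau_j$ and $1+\varepsilon$, respectively. Therefore
$$|\phi^{j+1}-\phi^j|=\varepsilon\phi^j\quad\text{in every coordinate.} \tag{17}$$
Finally, let
$$x^j=\phi^j+b\sum_{l<j}\phi^l,\qquad a^j=x^{j+1}-x^j=\phi^{j+1}-\phi^j+b\phi^j,$$
and let $I_j$ be the segment from $x^j$ to $x^j+b\phi^j$.

### 4) The objective

Write $\phi^j=\lambda^j(\mathbf 1+\Pi^j+W^j)$, where
$$[\Pi^j]_{i,\tau}=\pi_{i+j},\qquad[W^j]_{i,\tau}=\varepsilon(1+\pi_{i+j})o_{i+j}\tau_j.$$
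The spans of $\mathbf 1$, of the $\Pi^j$, and of the $W^j$ are mutually orthogonal. We have $\|W^j\|^2=(\frac12+O(\delta))\varepsilon^2$. Moreover, $\langle W^j,W^l\rangle$ is nonnegative, and it vanishes unless $j\equiv l\pmod N$.

Take $x\in I_j$ and $x'\in I_l$ with $l\ne j$, and put $Z=\varepsilon^2(\lambda^{2j}+\lambda^{2l})$. We estimate $\langle a^j,x'-x\rangle$ on the three subspaces.

*Along $\mathbf 1$.* The coefficient of $a^j$ lies in $[0,3b\lambda^j]$. That of $x$ is at most $3\lambda^j$, and that of $x'$ is positive. Together with $\frac r4\|x'-x\|^2$, the contribution is therefore at least
$$-\lambda^{2j}\max_{0\le t\le3}\big(3bt-\tfrac r4t^2\big)\ge-\frac{18b^2}{b+r}\lambda^{2j}\ge-18\delta^2Z .$$

*On the span of the $\Pi^j$.* The variation bound gives $\|\Pi^{j+1}-\Pi^j\|=O(\varepsilon/\sqrt p)$. So the projection of $a^j$ has norm $O(\sqrt\delta\,\varepsilon\lambda^j)$. Since $b\le\lambda-1$, the projections of $x$ and $x'$ have norms $O(\varepsilon\lambda^j)$ and $O(\varepsilon\lambda^l)$. The contribution is $O(\sqrt\delta)Z$ in absolute value.

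*On the span of the $W^j$.* Orthogonality within blocks of $N$ consecutive indices gives $b\|\sum_{i<l}\lambda^iW^i\|=O(\sqrt b\,\varepsilon\lambda^l)$. Thus $x'$ projects to $\lambda^l(W^l+O(\delta\varepsilon))$, and likewise for $x$. The vector $a^j$ projects to $\lambda^j(W^{j+1}-W^j+O(\delta\varepsilon))$. The cross term $-\lambda^{j+l}\langle W^j,W^l\rangle$ vanishes unless $|l-j|\ge N$, and in that case $\varepsilon^2\lambda^{j+l}\le\delta Z$. The contribution is at least $\frac12\varepsilon^2\lambda^{2j}-O(\delta)Z$.

Adding the three estimates gives
$$\langle a^j,x'-x\rangle+\tfrac r4\|x'-x\|^2\ge\tfrac12\varepsilon^2\lambda^{2j}-O(\sqrt\delta)Z. \tag{18}$$

Let $\eta=\delta^2\varepsilon^2$ and $\bar x^j=x^j+\frac{n-1}2\beta\phi^j$. To each $x\in I_j$ assign
$$g=-a^j-\eta\bar x^j,\qquad G=\tfrac14\varepsilon^2\lambda^{2j}+\langle g,x-x^j\rangle .$$
Points of $I_j$ have norm $O(\lambda^j)$. With (17) and $b\le2\delta\varepsilon$, this gives
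$$\|g\|^2=(1+O(\delta))\varepsilon^2\lambda^{2j},\qquad G=(\tfrac14+O(\delta))\varepsilon^2\lambda^{2j}.$$
In particular, $G\ge\|g\|^2/10$.

For two points on one segment, (16) is immediate. For different segments, (18) makes its left side at least $(\frac14-O(\sqrt\delta))Z$, while its right side is at most $(\frac15+O(\delta))Z$. So Lemma 3 applies when $\delta$ is small, and we set
$$f=\tfrac1n\big(F+\tfrac\eta2\|\cdot\|^2\big).$$
This function is coercive and has curvature in $[(\eta-r)/n,\,11/n]\subset[-\rho,D]$. It satisfies Assumption 1 with $A=0$, and it is strongly convex if $\rho=0$.

### 5) The run

Suppose that $\theta=x^j$, $h=-\beta\phi^j$, $e=0$, and the last step was at least $|h|$ in magnitude in every coordinate. We initialize this way with $j=0$.

While silent, the algorithm visits the points $x^j+t\beta\phi^j\in I_j$ for $0\le t<n$. There $\nabla f(\theta)=(-a^j+\eta(\theta-\bar x^j))/n$. Its $t$-th difference is therefore
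$$\Delta=-\frac tn(\phi^{j+1}-\phi^j)-\frac{\eta\beta\,t(n-t)}{2n}\phi^j,\qquad1\le t\le n.$$
For $t<n$, (17) and $\eta b\le\varepsilon$ give $|\Delta|\le\varepsilon(1-\frac1{2n})\phi^j=\xi|h|$ in every coordinate, so nothing is sent. For $t=n$, we have $|\Delta|=\varepsilon\phi^j>\xi|h|$, so every component is sent under either rule.

The new state is $\theta=x^{j+1}$, $h=-\beta\phi^{j+1}$ and $e=0$. The last step has magnitude at least $(\varepsilon-\beta)\phi^j\ge\beta\phi^{j+1}$, so the induction continues. The mean gradient over the $j$-th cycle is $-a^j/n$, whose norm tends to infinity. ∎

## Appendix E: Proof of Theorem 3

**Part (a).** The scalar instance of Appendix D gives the upper bound.

For the lower bounds, take $q_k\equiv1$. By (3),
$$\theta^{k+1}=\theta^k-\nabla f(\theta^k)+e^{k+1}-e^k.$$
With (4), this makes $h$ an affine function of the sequence $e$. For $e\equiv0$ the iteration is GD, whose steps are square summable, so the corresponding $h$ is square summable too.

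The linear part is causal and time invariant. On the eigenspace of $A$ with eigenvalue $t\in[0,L]$, its transfer function is
$$-\beta\,\frac{\zeta-1}{\zeta-1+\beta}\cdot\frac{\zeta-1}{\zeta-1+t},$$
where the last factor is $1$ if $t=0$. The poles lie inside the unit circle. On the circle,
$$|\zeta-1+t|^2=t^2+(1-t)|\zeta-1|^2\ge(1-t/2)^2|\zeta-1|^2,$$
and the same holds with $\beta$ in place of $t$. By Parseval's identity and causality,
$$\|h\|_q\le C_1+\frac{\beta\,\mathcal E}{(1-\beta/2)(1-L/2)},$$
with $C_1$ independent of $T$. Lemma 2 and (15) now give
$$\mathcal E\le C_2+\Big(\frac{\beta\xi}{(1-\beta/2)(1-L/2)}+C\chi\Big)\mathcal E,$$
with $C_2$ independent of $T$. The term $C\chi$ is absent under (A). Under (O) we may assume $\chi\le1$, since otherwise the claim is empty.

If the coefficient of $\mathcal E$ is below $1$, then $\mathcal E$ is bounded in $T$, and (12) gives $\nabla f(\theta^k)\to0$. Both lower bounds follow, since $\beta+L\le\chi$.

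**A common instance for (b)–(d).** Let $d=1$ and
$$f_M=-\frac a2\theta^2,\qquad f_m=\frac{a+\mu}{2(M-1)}\theta^2\quad(m<M),$$
where $2\beta\le a\le\min\{1,\sigma\}/4$ and $\mu=\min\{L,a^2\}$. Then $f=\mu\theta^2/2$ and $\sum_m\sigma_m=2(a+\mu/M)\le\sigma$.

Start from $\theta^0=1/(1+a)$, $\theta^1=1$, $h_M^1=-\beta$, and $h_m^1=0$ for $m<M$. Write $r=\xi/M$ and $H^k=-h^k$.

As long as only worker $M$ has transmitted, induction with (4) shows that $0<H^k\le\beta\theta^k$ and $u_M^k=H^k-a\theta^k<0$. All messages are therefore negative, $H^k$ is nondecreasing, and
$$\theta^k-\theta^{k-1}\ge H^k\ge\beta.$$
It remains to show that the other workers never transmit, for then $\theta^k\to\infty$.

**Part (b).** Take $a=\sqrt\beta$ and $\Sigma_k=1+a\sum_{j=1}^k\theta^j$. Summing the steps gives $\theta^k=\Sigma_{k-1}+e_M^k\le\Sigma_k$.

We also have $|e_M^k|\le rH^k+a\theta^k$. This is trivial for $k=1$. For $k\ge2$, either $e_M^{k-1}=0$, or iteration $k-2$ was silent and the next threshold was $rH^{k-1}$. Hence $|\Delta_M^k|\le rH^k+2a\Sigma_k$.

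Summing the updates of worker $M$ gives
$$(1-a)(\Sigma_k-1)\le\sum_{j=1}^k(a\theta^j-H^j)=H^k/\beta-1+|\Delta_M^k| .$$
It follows that $(1-3a)\Sigma_k\le(1/\beta+r)H^k$.

Each other worker has $|\Delta_m^k|\le(1+a)\Sigma_k/(M-1)$ and faces a threshold of at least $rH^k$. It stays silent if
$$(1+a)(1+\beta r)\le(1-3a)(M-1)\beta r .$$
For any fixed value $\beta\xi>M/(M-2)$, this holds once $\beta$ is small.

**Parts (c) and (d).** Suppose $r\le1-\beta/a$. If worker $M$ alone has transmitted at every earlier iteration, then $\theta^k=(1+a)^{k-1}$. The threshold is then
$$\frac{ra\theta^k}{1+a}<(a-\beta)\theta^k\le|u_M^k|,$$
so worker $M$ transmits again.

Without error correction, the other workers have $|\Delta_m^k|\le a(1+a)\theta^k/(M-1)$. They stay silent for $r=(1+a)^2/(M-1)$. With $a=\sqrt\beta\to0$ and $M\ge3$, this value satisfies $r\le1-\beta/a$, which proves (c).

With error correction, summing the geometric series gives $|\Delta_m^k|\le(1+a)^2\theta^k/(M-1)$. The other workers stay silent if $r\ge(1+a)^3/(a(M-1))$. Under the hypotheses of (d), the choice $a=\sigma/4$ and $r=12/(M\sigma)\le\frac12$ meets both requirements on $r$. ∎
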